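\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\AB}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\CB}{\mathbf{C}}
\newcommand{\FB}{\mathbf{F}}
\newcommand{\IB}{\mathbf{I}}
\newcommand{\RB}{\mathbf{R}}
\newcommand{\sB}{\mathbf{s}}
\newcommand{\uB}{\mathbf{u}}
\newcommand{\vB}{\mathbf{v}}
\newcommand{\wB}{\mathbf{w}}
\newcommand{\xB}{\mathbf{x}}
\newcommand{\yB}{\mathbf{y}}
\newcommand{\zB}{\mathbf{z}}
\newcommand{\oneB}{\mathbf{1}}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title{Counting the Components Correlated Across Multiple Data Sets: A Short Proof with the Optimal Element-Wise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hasija, Lameiro, Marrinan and Schreier showed that the components correlated across several linearly mixed data sets can be counted by counting the eigenvalues of the composite coherence matrix that exceed one. The result applies when the signal cross-covariance matrices are diagonal and the correlations are nonnegative, transitive and, in groups of four or more data sets, above a threshold. Its proof has three cases and uses Descartes' rule of signs and a theorem involving Ramsey numbers. We give a proof that reads two rows of the eigenvalue equation and multiplies the resulting inequalities. It treats all group sizes at once and needs nothing beyond the spectral theorem. The same argument yields the companion result on eigenvectors and lowers the element-wise threshold to the best possible value for every group size.
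\end{abstract}

\section{Introduction}

Canonical correlation analysis \cite{hotelling} and its multiset versions \cite{kettenring} extract correlated components from two or more data sets. To interpret their output, one has to know how many components are truly correlated and which data sets share them. Hasija \emph{et al.} \cite{hasija} answered both questions in terms of the composite coherence matrix $\CB$. Under the conditions recalled in Section~\ref{sec:model}, their main theorem \cite[Theorem~1]{hasija} says that each correlated component contributes exactly one eigenvalue greater than one. A second result \cite[Theorem~2]{hasija} says that, if this eigenvalue is simple, its eigenvector reveals the data sets involved. These facts underlie the tests developed in \cite{hasija} and \cite{golz}.

The difficulty lies in showing that the correlation matrix $\BB$ of $k$ mutually correlated components has no second eigenvalue above one. In \cite{hasija}, this is done by computation for $k=2$ and by Descartes' rule for $k=3$. For $k\ge4$ it is deduced from a theorem of Charles, Farber, Johnson and Kennedy-Shaffer \cite[Theorem~3.5]{charles}, which is formulated with generalized Ramsey numbers and leads to the threshold $(1-1/k)^2$ on the correlation coefficients. The eigenvector result also uses the Perron--Frobenius theorem. We are not aware of another proof of these results in the literature.

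The contributions of this note are the following.
\begin{itemize}
\item We prove both theorems by one elementary argument, valid for every $k\ge2$, that uses none of these tools.
\item The argument needs only a smaller threshold $\tau_k$, which vanishes for $k=2,3$. We show that $\tau_k$ cannot be lowered for any $k\ge4$.
\end{itemize}

The closest earlier ideas come from distance geometry. Dekster and Wilker \cite{dekster} determined how nearly equal a set of lengths must be to guarantee that they are the edges of a Euclidean simplex. An analytic proof of a slightly weaker bound appears in \cite[Sec.~4.2]{swanepoel}. By Schoenberg's criterion \cite{schoenberg}, such results say that $\BB-\IB$ is negative semidefinite on the vectors with zero sum. Li and Weston \cite[Sec.~3]{liweston} prove inequalities of this kind by separating the positive and negative entries of a zero-sum vector. The resulting threshold is
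\[
\gamma_k=1-\frac12\left(\frac1{\lfloor k/2\rfloor}+\frac1{\lceil k/2\rceil}\right),
\]
which equals $\tau_k$ for even $k$ and is larger for odd $k$. This route could replace the appeal to \cite{charles}, but the case $k=3$ and the eigenvectors would still need separate arguments. We borrow the separation by sign and apply it to an eigenvector, as is customary in spectral graph theory \cite{fiedler}. Only two rows of $\BB$ then have to be examined, and the separate arguments are no longer needed.

Section~\ref{sec:model} states the model, and Section~\ref{sec:main} contains the complete proofs of the two theorems. The Appendix, on which these proofs do not depend, treats the optimality of $\tau_k$ and the effect of negative correlations.

\section{Problem Formulation}
\label{sec:model}

Following \cite{hasija}, let $P$ real data vectors be given by
\begin{equation}
\label{eq:model}
\xB_p=\AB_p\sB_p,\qquad p=1,\ldots,P,
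\end{equation}
where each $\AB_p\in\mathbb{R}^{n\times n}$ is invertible and $\sB_p=[s_p^{(1)},\ldots,s_p^{(n)}]^T$ is a zero-mean random vector. The signals satisfy three assumptions.
\begin{itemize}
\item \emph{Diagonal covariances:} $E[\sB_p\sB_p^T]=\IB$, and $E[\sB_p\sB_q^T]=\operatorname{diag}(\rho_{pq}^{(1)},\ldots,\rho_{pq}^{(n)})$ for $p\ne q$.
\item \emph{Transitivity:} for distinct $p,q,r$, if $\rho_{pq}^{(i)}$ and $\rho_{qr}^{(i)}$ are nonzero, then so is $\rho_{pr}^{(i)}$.
\item \emph{Nonnegativity:} all $\rho_{pq}^{(i)}\ge0$.
\end{itemize}
The last assumption is not written in the statement of \cite[Theorem~1]{hasija}, but it is used in the proof. The Appendix shows that it cannot simply be dropped and gives the exact count without it.

By transitivity, for each $i$ the relation ``$p=q$ or $\rho_{pq}^{(i)}\ne0$'' is an equivalence relation on $\{1,\ldots,P\}$. If $\mathcal K$ is a class with $k\ge2$ elements, we call $\{s_p^{(i)}:p\in\mathcal K\}$ a \emph{group} of size $k$. Let $k^{(i)}$ be the number of data sets whose $i$th component lies in a group, and let $\mathcal D=\{i:k^{(i)}>0\}$ be the set of all correlated component numbers. The threshold hypothesis of \cite{hasija} is
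\begin{equation}
\label{eq:old}
\rho_{pq}^{(i)}>\Big(1-\frac1{k^{(i)}}\Big)^2
\quad\text{if } \rho_{pq}^{(i)}\ne0 \text{ and } k^{(i)}\ge4 .
\end{equation}
The proof in \cite{hasija} is written for at most one group per component number, in which case there are $|\mathcal D|$ groups. We allow several. It is then the groups that must be counted.

\textbf{Example}: Let $P=4$ and $n=1$, with $\rho_{12}^{(1)}=\rho_{34}^{(1)}=1/2$ and all other pairs uncorrelated. Then $|\mathcal D|=1$, but there are two groups, and the joint covariance matrix of the signals has eigenvalues $3/2,\,3/2,\,1/2,\,1/2$.

\section{Correlated Groups in Multiple Data Sets}
\label{sec:main}

Stack the $\xB_p$ into a vector $\xB$ and the $\sB_p$ into a vector $\sB$, with covariance matrices $\RB$ and $\RB_{ss}$. With $\AB=\blkdiag(\AB_1,\ldots,\AB_P)$ we have $\RB=\AB\RB_{ss}\AB^T$, and the block-diagonal part of $\RB$ is $\RB_D=\AB\AB^T$. As observed in \cite{hasija}, the composite coherence matrix therefore factors as
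\begin{equation}
\label{eq:factor}
\CB=\RB_D^{-1/2}\RB\RB_D^{-1/2}=\FB\RB_{ss}\FB^T,
\end{equation}
where $\FB=(\AB\AB^T)^{-1/2}\AB=\blkdiag(\FB_1,\ldots,\FB_P)$ satisfies $\FB\FB^T=\IB$. Thus $\CB$ and $\RB_{ss}$ have the same eigenvalues, which we always count with multiplicity.

\subsection{Eigenvalues of $\CB$}

For $k\ge2$, define
\begin{equation}
\label{eq:tau}
\tau_k=\max_{a+b=k}\sqrt{\Big(1-\frac1a\Big)\Big(1-\frac1b\Big)},
\end{equation}
where $a$ and $b$ are positive integers. The product under the root equals $1-(k-1)/(ab)$, and $ab\le k^2/4$. Hence
\begin{equation}
\label{eq:compare}
\tau_2=\tau_3=0,\qquad \tau_k\le1-\frac2k<\Big(1-\frac1k\Big)^2 .
\end{equation}

\begin{theorem}
\label{thm:eval}
Consider the model \eqref{eq:model} with diagonal covariances and nonnegative, transitive correlations. Suppose that, in every group of size $k\ge4$, all correlation coefficients are at least $\tau_k$. Then the number of eigenvalues of $\CB$ greater than one equals the number of groups.
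\end{theorem}

\begin{proof}
List the signal components group by group. Then $\RB_{ss}$ becomes block diagonal, with one block for each group and a $1\times1$ block equal to one for each remaining component. By \eqref{eq:factor}, it suffices to show that the block $\BB$ of a group of size $k\ge2$ has exactly one eigenvalue greater than one.

All entries of $\BB$ are positive and lie in $[\tau_k,1]$, and its diagonal entries equal one. The all-ones vector satisfies $\oneB^T\BB\oneB>\oneB^T\oneB$, so at least one eigenvalue exceeds one.

Let $\vB$ be any eigenvector of $\BB$ with eigenvalue $\lambda>1$, and suppose that it has entries of both signs. Let its $a$ positive entries sum to $\alpha>0$, and let the other $b=k-a$ entries sum to $-\beta<0$. If $v_p$ is the largest entry and $v_q$ the smallest, rows $p$ and $q$ of $\BB\vB=\lambda\vB$ give
\begin{align*}
\alpha/a&\le v_p<(\BB\vB)_p\le\alpha-\tau_k\beta,\\
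\beta/b&\le-v_q<-(\BB\vB)_q\le\beta-\tau_k\alpha .
\end{align*}
Thus $0\le\tau_k\beta<(1-1/a)\alpha$ and $0\le\tau_k\alpha<(1-1/b)\beta$. Multiplying these inequalities and cancelling $\alpha\beta$ gives
\[
\tau_k^2<\Big(1-\frac1a\Big)\Big(1-\frac1b\Big),
\]
which contradicts \eqref{eq:tau}.

So, up to sign, $\vB$ is nonnegative, and then every entry of $\vB=\lambda^{-1}\BB\vB$ is positive. No two such vectors are orthogonal. An orthonormal eigenbasis of $\BB$ therefore contains only one vector whose eigenvalue exceeds one.
\end{proof}

The main theorem of \cite{hasija} is a special case.

\begin{corollary}[{\cite[Theorem~1]{hasija}}]
\label{cor:source}
Consider the model \eqref{eq:model} with diagonal covariances and nonnegative, transitive correlations satisfying \eqref{eq:old}. Then $\CB$ has exactly $d$ eigenvalues greater than one if and only if there are exactly $d$ groups. With at most one group per component number, this holds if and only if $|\mathcal D|=d$.
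\end{corollary}

\begin{proof}
A group of $i$th components of size $k\ge4$ has $k^{(i)}\ge k$. By \eqref{eq:old} and \eqref{eq:compare}, its coefficients exceed $(1-1/k)^2>\tau_k$, so Theorem~\ref{thm:eval} applies.
\end{proof}

The maximum in \eqref{eq:tau} is attained when $a$ and $b$ differ by at most one. Consequently, $\tau_k=1-2/k$ for even $k$, and $\tau_k=\sqrt{(k-3)/(k+1)}$ for odd $k$. Table~\ref{tab:thr} compares the thresholds.

\begin{table}[t]
\centering
\begin{tabular}{c|cccccc}
$k$ & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
\cite{hasija} & 0 & 0 & 0.563 & 0.640 & 0.694 & 0.735\\
$\gamma_k$ & 0 & 0.250 & 0.500 & 0.583 & 0.667 & 0.708\\
$\tau_k$ & 0 & 0 & 0.500 & 0.577 & 0.667 & 0.707
\end{tabular}
\caption{Thresholds (rounded) for a group of size $k$.}
\label{tab:thr}
\end{table}

The proof covers $k=3$ together with the other sizes because it does not require $\alpha=\beta$. Negative semidefiniteness on zero-sum vectors can fail for a triple. For $\rho_{12}=0.9$, $\rho_{13}=\rho_{23}=0.1$ and $\wB=[1,1,-2]^T$, we have $\wB^T(\BB-\IB)\wB=1>0$, although Theorem~\ref{thm:eval} applies.

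\subsection{Eigenvectors of $\CB$}

The proof of Theorem~\ref{thm:eval} has already shown that the leading eigenvector of each block has no zero entry. This identifies the data sets that take part in a group, and gives \cite[Theorem~2]{hasija} under the weaker threshold.

\begin{theorem}
\label{thm:evec}
Under the hypotheses of Theorem~\ref{thm:eval}, let $\lambda>1$ be a simple eigenvalue of $\CB$, contributed by the group $\{s_p^{(i)}:p\in\mathcal K\}$. Write its eigenvector as $\uB=[\uB_1^T,\ldots,\uB_P^T]^T$ with $\uB_p\in\mathbb{R}^n$. Then $\uB_p\ne\mathbf 0$ if and only if $p\in\mathcal K$.
\end{theorem}

\begin{proof}
Let $(v_p)_{p\in\mathcal K}$ be the positive eigenvector of the group's block, and set $v_p=0$ for $p\notin\mathcal K$. Let $\mathbf e_i$ be the $i$th standard basis vector of $\mathbb{R}^n$. The vector with subvectors $v_p\mathbf e_i$ is an eigenvector of $\RB_{ss}$ for $\lambda$. By \eqref{eq:factor} and the simplicity of $\lambda$, there is a $c\ne0$ with $\uB_p=c\,v_p\FB_p\mathbf e_i$ for all $p$. Since $\FB_p$ is orthogonal, $\|\uB_p\|=|c|\,v_p$.
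\end{proof}

\section{Conclusion}

Under the hypotheses of Theorem~\ref{thm:eval}, an eigenvector of a group's correlation matrix cannot change sign if its eigenvalue exceeds one. This follows from the two rows belonging to its extreme entries. Both the eigenvalue count and the eigenvector criterion of \cite{hasija} are consequences of this one fact, and both hold with the threshold $\tau_k$ in place of $(1-1/k)^2$.

\appendix

\subsection{Optimality of the threshold}

The following two-cluster construction is of the kind familiar from the study of negative type; see \cite[Sec.~5]{liweston}, where such examples are credited to Enflo.

\begin{theorem}
\label{thm:sharp}
Let $k\ge4$ and $0<t<\tau_k$. There is a model as in Section~\ref{sec:model} with a single group, of size $k$ and with all coefficients in $[t,1)$, for which $\CB$ is positive definite and has at least two eigenvalues greater than one.
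\end{theorem}

\begin{proof}
Split $\{1,\ldots,k\}$ into parts of sizes $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$, with indicator vectors $\yB$ and $\zB$. Choose $r$ with $t/\tau_k<r<1$. Then $t<r$, so
\[
\BB=(1-r)\IB+t\,\oneB\oneB^T+(r-t)(\yB\yB^T+\zB\zB^T)
\]
is positive definite. It has unit diagonal, and its other entries are $r$ within each part and $t$ between the parts. Take $P=k$, $n=1$ and $\AB_p=1$, and let $\sB$ be Gaussian with covariance $\BB$, so that $\CB=\BB$.

The plane with orthonormal basis $\yB/\sqrt a$, $\zB/\sqrt b$ is invariant under $\BB-\IB$, which acts on it as
\[
\begin{bmatrix}(a-1)r& t\sqrt{ab}\\ t\sqrt{ab}&(b-1)r\end{bmatrix}.
\]
This matrix has positive trace and determinant $ab(r^2\tau_k^2-t^2)>0$, so both its eigenvalues are positive.
\end{proof}

\subsection{Negative correlation coefficients}

Suppose that nonnegativity is dropped from Theorem~\ref{thm:eval} or Corollary~\ref{cor:source} and the other hypotheses are kept. Because of the threshold, negative coefficients can occur only in groups of size two or three.

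Changing the sign of a signal component, together with that of the matching column of $\AB_p$, leaves the data and $\CB$ unchanged. Such a change makes the coefficient of a pair positive. In a triple, sign changes can make two of the coefficients positive, and they preserve the product of all three. Pairs, and triples with positive product, are therefore covered by the proof of Theorem~\ref{thm:eval}.

For a triple with negative product, $\BB-\IB$ has trace zero and determinant $2\rho_{pq}^{(i)}\rho_{pr}^{(i)}\rho_{qr}^{(i)}<0$, so it has exactly two positive eigenvalues. For instance, if all three coefficients equal $-0.3$, then $\BB$ has eigenvalues $1.3,\,1.3,\,0.4$.

Hence, when negative coefficients are allowed, the number of eigenvalues of $\CB$ greater than one is the number of groups plus the number of groups of size three with negative product. The count in \cite[Theorem~1]{hasija} remains valid exactly when no such group occurs.

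\end{document}
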